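# A Square-root Law for Normalized Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometry-aware normalized policy gradient (GNPG) converges linearly on finite Markov decision processes (MDPs). Its known rate is proportional to the non-uniform Łojasiewicz (NŁ) coefficient $c$, the smallest probability that the iterates assign to an optimal action. We determine how far this dependence can be improved. On every MDP, $c$ can be replaced by $\sqrt c$, up to a logarithm and polynomial factors that do not involve the number of actions. No smaller power of $c$ is possible, even with two actions, discount $1/2$, and the step size of the original analysis. For each $\alpha<1/2$ we construct MDPs with $\operatorname{polylog}(1/c)$ states, and initial policies, on which GNPG keeps a constant sub-optimality gap for $c^{-\alpha}$ iterations. The delay comes from oscillation: the value increases monotonically while the policy reverses its decisions superpolynomially often.

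## 1 Introduction

Softmax policy gradient (PG) slows down near deterministic policies, where gradients are small. Mei et al. (2021) showed that the curvature is small there too, so that the gradient can safely be normalized. We first recall their method and the quantity that governs its rate.

**Definition 1 (GNPG).** Given $\theta_1$ and $\eta>0$,
$$\theta_{t+1}=\theta_t+\eta\,G_t/\|G_t\|_2,\qquad G_t:=\nabla_\theta V^{\pi_{\theta_t}}(\mu).$$

**Definition 2 (NŁ coefficient; Mei et al., 2020).** For a fixed deterministic optimal policy $s\mapsto a^*(s)$,
$$c:=\inf_{t\ge1}\min_s\pi_{\theta_t}(a^*(s)|s).$$

Theorems 2 and 3 of Mei et al. (2021) give accuracy $\epsilon$ in $O(c^{-1}\log(1/\epsilon))$ iterations. This hides polynomial factors in the number of states, the horizon and the distribution mismatch. The corresponding bound for unnormalized PG contains $c^{-2}$, and this difference is their explanation for the faster escape of GNPG from plateaus.

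In this paper we show that the correct worst-case power of $1/c$ is $1/2$. The lower bound holds for the discrete algorithm with its prescribed step size, so its construction must survive superpolynomially many discretization errors.

Section 2 gives two motivating examples and Section 3 fixes notation. Section 4 presents the improved rate, Section 5 presents the lower bound, and Section 6 concludes. Most proofs are in the appendix.

## 2 Motivation

On a two-armed bandit, each GNPG step moves the logit gap by $\sqrt2\eta$ toward the better arm. Leaving a plateau of depth $c$ therefore takes only $O(\log(1/c)/\eta)$ iterations. With many arms, the dependence is polynomial.

**Proposition 1.** Consider $K$ arms, half with reward $1$ and half with reward $0$. From $\theta_1=0$, GNPG has $c=1/K$ and sub-optimality gap $1/(1+e^{2\eta\sqrt c\,(t-1)})$.

*Proof.* Arms with equal rewards keep equal logits. At value $V$, the gradient coordinates are $\pm2V(1-V)/K$. So each logit moves by $\pm\eta/\sqrt K$ per step. ∎

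Here $1/c$ is only the size of the problem. The two examples thus leave room for a bound that is polynomial in the size of the MDP and in $\log(1/c)$. Section 5 rules this out.

## 3 Settings and Notations

We consider finite MDPs with $S$ states, transition function $\mathcal P$, rewards in $[0,1]$, discount $\gamma<1$, and an initial distribution $\mu$ with full support. Policies are $\pi_\theta(\cdot|s)=\mathrm{softmax}(\theta(s,\cdot))$. We write $\pi_t,V_t,Q_t,A_t$ for the policy, value, action value and advantage at iteration $t$, and $\delta_t:=V^*(\mu)-V_t(\mu)$. With $d_\mu^\pi$ the discounted state distribution, let
$$C_\infty:=\max_\pi\|d_\mu^\pi/\mu\|_\infty,\qquad \kappa:=C_\infty/(1-\gamma).$$
If $G_t=0$, then $\pi_t$ is optimal and the method stops. Theorem 3 of Mei et al. (2021) uses
$$\eta_0=\frac{1-\gamma}{\big(6(1-\gamma)+8(C_\infty-(1-\gamma))\big)\sqrt S},$$
and its proof gives $\delta_t\le\delta_1\exp\big(-\eta_0c\,(t-1)/(2\kappa\sqrt S)\big)$.

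## 4 General MDPs

The existing analysis applies the NŁ inequality separately at each iteration. We show that the gradient cannot stay as small as that inequality permits. The first lemma follows the statewise improvement technique of Liu et al. (2024).

**Lemma 1 (Ascent).** If $\eta\le1/3$, then $V_{t+1}(s)\ge V_t(s)$ for all $s$, and $\delta_t-\delta_{t+1}\ge\eta\|G_t\|_2/(2\kappa)$.

Let $L:=\log(1+12\kappa S/c)$. Given $t_0$, put $\epsilon:=\delta_{t_0}/(2\kappa S)$. The *epoch* starting at $t_0$ consists of all $t\ge t_0$ with $\delta_t>\delta_{t_0}-\epsilon$. During an epoch, some optimal logit increases at every step, yet its total increase is only $O(L^2)$. This gives the key estimate.

**Lemma 2 (Averaged NŁ).** If $\eta\le1/3$, then $\sum_{t\in\text{epoch}}1/\|G_t\|_2\le12L^2/(\eta c\epsilon)$.

Combining Lemmas 1 and 2 gives the improved rate.

**Theorem 1.** For every $\theta_1$, every $\eta\le1/3$ and all $t\ge1$, provided $c>0$,
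$$\delta_t\le2\delta_1\exp\left(-\frac{\eta\sqrt c\,(t-1)}{12\,\kappa^{3/2}S\,L}\right).$$

**Remark 1.** Relative to the rate in Section 3, Theorem 1 gains a factor $c^{-1/2}$ and loses $6\sqrt{\kappa S}\,L$. For a uniformly initialized $K$-armed bandit, $c=1/K$ (Mei et al., 2021, Remark 3). With $\eta=1/6$, the iteration bound improves from $O(K\log(1/\epsilon))$ to $O(\sqrt K\log K\log(1/\epsilon))$. Proposition 1 matches this up to $\log K$.

**Remark 2.** Linear rates are also known for other step rules and norms (Liu et al., 2024; Lu et al., 2024; Vaswani and Babanezhad, 2025; Vaswani et al., 2026). Mei and Osband (2026) obtain logarithmic corner escape by changing the update direction. To our knowledge, no earlier work gives the $\sqrt c$ rate for GNPG.

## 5 Two-action MDPs

### 5.1 Circuits

Let the actions be $0$ and $1$, and let $p_s:=\pi(1|s)$. We specify an MDP by prescribing how its action gaps depend on the policy.

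**Definition 3 (Circuit).** A circuit consists of a set of nodes, biases $\beta_s\in[0,1]$, and a strictly triangular matrix $W$ whose absolute row and column sums are at most $1/5$. Given $p$, define $\Delta,\phi,D$ by
$$\Delta=\beta+W\phi,\qquad\phi=p\odot\Delta,\qquad D=\mathbf 1+W^\top(p\odot D).$$
In particular, $3/4\le D_s\le5/4$.

**Lemma 3 (Realization).** Every circuit is realized by a two-action MDP on its nodes and one absorbing state, with
$$\gamma=\tfrac12,\qquad \tfrac{3}{4S}\le\mu(s)\le\tfrac4{3S},\qquad C_\infty\le\tfrac{4S}3,\qquad\eta_0\le S^{-3/2}.$$
In this MDP, $Q^\pi(s,1)-Q^\pi(s,0)=\Delta_s$, and $\nabla_pV^\pi(\mu)$ is a fixed positive multiple of $D\odot\Delta$. A node whose row of $W$ is zero has value $\beta_sp_s$.

Put $x_s:=\theta(s,1)-\theta(s,0)$ and $y_s:=2x_s+2\sinh x_s$. This is the usual change of variables from a reparameterized gradient flow to a mirror flow (Amid and Warmuth, 2020).

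**Lemma 4 (Time change).** The linear interpolation of the GNPG iterates can be parameterized by a time $\tau$ so that
$$\dot y_s=\chi_sD_s\Delta_s,\qquad|\log\chi_s|\le\sqrt2\eta.\tag{1}$$
Here $p,D,\Delta$ are evaluated at the most recent iterate. For $\eta\le1/30$, we have $\chi_sD_s\in[2/3,4/3]$ and
$$\big|p_s-\mathbb 1\{y_s>0\}\big|\le4/(1+|y_s|).\tag{2}$$

### 5.2 Oscillators

Our building block is a pair of nodes coupled with weight $w:=1/10$ and driven through nine phases. In phase $q$, its *ideal dynamics* are
$$\dot Y=(1+w\,\mathbb 1\{Z>0\})\,a_q,\qquad\dot Z=\mathbb 1\{Y>0\}\,a_q+b_q.\tag{3}$$
Starting from $\mathbf o:=(-20,-1)$, phases of unit length give the following closed loop. Each zero crossing occurs in the middle of its phase.

| $q$ | $a_q$ | $b_q$ | crossing | endpoint $(Y,Z)$ |
|---|---|---|---|---|
| 1 | $8$ | $-32$ | | $(-12,-33)$ |
| 2 | $11.5$ | $32$ | | $(-0.5,-1)$ |
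| 3 | $1$ | $0$ | $Y$ up | $(0.5,-0.5)$ |
| 4 | $7$ | $-6$ | $Z$ up | $(7.85,0.5)$ |
| 5 | $-73/11$ | $157/22$ | | $(0.55,1)$ |
| 6 | $-1$ | $0$ | $Y$ down | $(-0.55,0.5)$ |
| 7 | $-8$ | $-1$ | $Z$ down | $(-8.95,-0.5)$ |
| 8 | $-3.05$ | $-32.5$ | | $(-12,-33)$ |
| 9 | $-8$ | $32$ | | $(-20,-1)$ |

Let $\mathbf v:=(-1,4)$, $\mathbf e:=(3,-1)/11$ and $U(Y,Z):=4Y+Z$, so that $U(\mathbf v)=0$ and $U(\mathbf e)=1$. A *kick* of size $k$ adds $k\mathbf v$ to $(a_1,b_1)$.

**Lemma 5 (Cycle).** Suppose the starting point $\xi$, the phase lengths $d\in\mathbb R^9$ and the kick $k$ are close enough to $\mathbf o$, $\mathbf 1$ and $0$. Then (3) ends at
$$\mathbf o+\mathbf J(\xi-\mathbf o+kd_1\mathbf v)+\Gamma(d-\mathbf 1),$$
where $\mathbf J$ and $\Gamma$ are fixed matrices, $\mathbf J\mathbf v=\mathbf v/2$, and $\mathbf J\mathbf e=2\mathbf e$. Both crossing times of $Y$ are affine functions of $(\xi+kd_1\mathbf v,\,d)$, with derivative $1$ along $\mathbf v$.

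Copies with evenly spaced kicks therefore cross zero at evenly spaced times, in the same order, twice per cycle. The intervals between these crossings serve as phases for faster oscillators. Errors along $\mathbf v$ decay. Errors along $\mathbf e$ grow, and we control all of them at once by the choice of $\theta_1$.

### 5.3 The Lower Bound

Stacking $n$ levels, each of which multiplies the number of cycles by $4M$, gives our main result.

**Theorem 2.** For all sufficiently large integers $n$ and all integers $M\ge1$, there is an MDP as in Lemma 3, with $78nM\le S\le81nM$, that has the following property. For every $0<\eta\le n^{-6}/M$ there is an initialization from which GNPG satisfies

- **(a)** $10\,(n^{14}M^2)^{n+1}\le1/c\le41\,(n^{14}M^2)^{n+1}$;
- **(b)** $\delta_t\ge1/6$ for all $t\le(4M)^n/\eta$.

The optimal action is unique at every non-absorbing state.

**Corollary 1.** Fix $\alpha<1/2$. There are two-action MDPs and initializations with $c\to0$, $\gamma=1/2$ and $S,C_\infty\le\operatorname{polylog}(1/c)$, on which GNPG with step size $\eta_0$ has $\delta_t\ge1/6$ for all $t\le c^{-\alpha}$.

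*Proof.* Take $M=n^K$, where $K\ge9$ is an integer with $K/(2K+14)>\alpha$. Then $\eta_0\le(nM)^{-3/2}\le n^{-6}/M$. Also $\log(1/c)=(2K+14)(n+1)\log n+O(1)$, while (b) covers at least $n^{Kn}$ iterations. ∎

Thus no iteration bound of the form $\mathrm{poly}\big(S,|\mathcal A|,\kappa,1/\min_s\mu(s),1/\epsilon\big)\cdot c^{-\alpha}$ holds with $\alpha<1/2$, where $\mathcal A$ is the action set. By Theorem 1, such a bound holds for every $\alpha>1/2$.

**Remark 3.** The closest lower bound is that of Li et al. (2023). It concerns unnormalized PG with three actions and a long horizon, and works by driving an optimal action's probability extremely low. It does not determine the cost of GNPG for a given $c$. In Corollary 1, the horizon is constant and $\log(1/c)\le S$, but the number of iterations is $\exp(S^{\Omega(1)})$.

**Remark 4.** The iteration count of GNPG is a path length divided by $\eta$; see Gupta et al. (2021) for path lengths of gradient methods. Long monotone paths go back to Klee and Minty (1972), and to Melekopoglou and Condon (1994) for two-action MDPs. Megiddo and Shub (1989) obtained them for affine scaling with infinitesimal steps. Multiplying oscillations by composition also appears in Telgarsky (2016), and our choice of initial point is a shooting argument in the style of Ważewski (1947).

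## 6 Conclusions and Future Work

The worst-case complexity of GNPG depends on the NŁ coefficient through the power $c^{-1/2}$, already for two actions. Our two-action example assumes exact gradients and uses a finely tuned, nonuniform initialization that depends on $\eta$. It does not show whether the same behavior occurs from a uniform or random initialization. Whether the factor $L$ in Theorem 1 is necessary is also left open.

# Appendix

- Appendix A proves the upper bound.
- Appendix B proves the lower bound. It covers basic lemmas (B.1), the construction (B.2), error propagation (B.3), the initialization (B.4), and Theorem 2 (B.5).

## A Proofs for Section 4

Write $D^\pi:=d_\mu^\pi/(1-\gamma)$, so that $\mu\le D^\pi\le\kappa\mu$. Let $h_t:=\eta/\|G_t\|_2$. We use the gradient formula and the performance difference lemma (Kakade and Langford, 2002), which holds for any initial distribution:
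$$G_t(s,a)=D^{\pi_t}(s)\pi_t(a|s)A_t(s,a),\qquad V^{\pi'}(\mu)-V^\pi(\mu)=\sum_{s,a}D^{\pi'}(s)\pi'(a|s)A^\pi(s,a).$$

**Proof of Lemma 1.** Fix $s$. The increment $z_a:=h_tG_t(s,a)$ lies in $[-\eta,\eta]$ and has the sign of $A_t(s,a)$. Since $\sum_a\pi_t(a|s)A_t(s,a)=0$ and $e^{2\eta}\le2$,
$$\sum_a\pi_{t+1}(a|s)A_t(s,a)=\frac{\sum_a\pi_t(a|s)A_t(s,a)(e^{z_a}-1)}{\sum_a\pi_t(a|s)e^{z_a}}\ge\frac{h_t}{2D^{\pi_t}(s)}\sum_aG_t(s,a)^2.$$
Both claims follow from the performance difference lemma and $D^{\pi_{t+1}}\ge D^{\pi_t}/\kappa$. ∎

**Proof of Lemma 2.** Put $B:=2\kappa S$ and $X:=6B/c\ge12$, so that $L=\log(1+X)$. All times below lie in the epoch.

*A persistent advantage.* By the performance difference lemma, some state $s$ has $\mu(s)A_{t_0}(s,a^*)\ge2\epsilon$, where $a^*=a^*(s)$. A policy that plays $a$ at $s$ shows that $\gamma\mu(s)\mathcal P(s'|s,a)\le\kappa\mu(s')$. With Lemma 1, this gives
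$$0\le\mu(s)(V_t-V_{t_0})(s)\le\epsilon,\qquad0\le\mu(s)(Q_t-Q_{t_0})(s,a)\le\kappa\epsilon.$$
Hence $\alpha_t(a):=\mu(s)A_t(s,a)/\epsilon$ satisfies $\alpha_t(a^*)\ge1$ and $|\alpha_t(a)-\alpha_{t_0}(a)|\le B/2$.

Since $A_t(s,a)\le V^*(s)-V_t(s)$, we also have $\alpha_t(a)\le B$. As $\alpha_t$ has mean zero under $\pi_t(\cdot|s)$, the mean of $|\alpha_t|$ is at most $2B$. Thus $m_a:=|\alpha_{t_0}(a)|+B/2$ satisfies
$$|\alpha_t(a)|\le m_a,\qquad\sum_a\pi_t(a|s)m_a\le3B.$$

*A potential.* Let $u_t(a):=e^{-\theta_t(s,a)}$. Then $u_t(a)z_a=\lambda_t\alpha_t(a)$, where $\lambda_t>0$ does not depend on $a$. In one step, $u(a)$ therefore changes by at most $e^\eta\lambda_tm_a$, while $u(a^*)$ decreases by at least $e^{-\eta}\lambda_t$. Summing over steps, for $t\le t'$,
$$\frac{u_{t'}(a)}{u_t(a)}\le1+q_t(a),\qquad q_t(a):=\frac{2m_au_t(a^*)}{u_t(a)}=\frac{2m_a\pi_t(a|s)}{\pi_t(a^*|s)}.\tag{4}$$
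We have $\sum_aq_t(a)\le X$ and $q_t(a^*)\ge2$. So $\Psi_t:=\sum_a\log(1+q_t(a))$ lies in $[1,X]$.

Let $r_a:=\theta_{t'}(s,a)-\theta_t(s,a)$. The logits at $s$ have a constant sum, so $\sum_ar_a=0$. By (4), it follows that $\sum_a\max(r_a,0)\le\Psi_t$.

Suppose $r_{a^*}\ge8L$. At most $\Psi_t/(4L)$ actions have $r_a\ge4L$, and each contributes at most $L$ to $\Psi_{t'}$. Every other action has $q_{t'}(a)=q_t(a)e^{r_a-r_{a^*}}\le e^{-4L}q_t(a)$. Hence
$$\Psi_{t'}\le\Psi_t/4+X^{-3}\le\Psi_t/e.$$

*Conclusion.* There can be at most $\log X\le L$ successive increases of size $8L$. Each step adds at most $\eta$, so the steps of the epoch increase $\theta(s,a^*)$ by at most $(L+1)(8L+\eta)\le12L^2$ in total. Step $t$ increases it by at least $h_tc\epsilon$, which proves the lemma. ∎

**Proof of Theorem 1.** Suppose $t_0,\dots,t_0+k$ lie in one epoch. Sum over the first $k$ of them, and apply Cauchy–Schwarz and Lemmas 1 and 2:
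$$k^2\le\Big(\sum_t\|G_t\|_2\Big)\Big(\sum_t\|G_t\|_2^{-1}\Big)\le\frac{2\kappa\epsilon}{\eta}\cdot\frac{12L^2}{\eta c\epsilon}.$$
So an epoch has at most $T_0:=6L\sqrt{\kappa/c}/\eta$ iterations. Each epoch multiplies the gap by at most $1-1/B$. Therefore $\delta_t\le\delta_1\exp(-\lfloor(t-1)/T_0\rfloor/B)$, and $e^{1/B}\le2$ gives the claim. ∎

## B Proofs for Section 5

All constants in $O(\cdot)$ are absolute, and $n$ exceeds a sufficiently large absolute constant.

### B.1 Basic Lemmas

**Proof of Lemma 3.** Let $F:=\sum_{j\ge1}|W|^j$. Its row and column sums are at most $1/4$. Entrywise, $|W(\mathrm{Id}-F)|\le|W|+|W|F=F$.

Give action $0$ reward $0$ and transition matrix $2F$. Give action $1$ reward $\beta_s$ and transition matrix $2F+2W(\mathrm{Id}-F)$. Both matrices are nonnegative with row sums at most $1$. Send the remaining probability to an absorbing state with zero rewards.

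Let $\Delta$ denote the action gaps. The Bellman equations read
$$(\mathrm{Id}-F)V=p\odot\Delta,\qquad \Delta=\beta+W(\mathrm{Id}-F)V.$$
So $\Delta$ agrees with Definition 3. A zero row of $W$ gives a zero row of $F$, and hence value $\beta_sp_s$.

Give the nodes the weights $\mathbf 1^\top(\mathrm{Id}-F)$, which lie in $[3/4,1]$, and give the absorbing state weight $1$. Normalize these to obtain $\mu$. Then $V(\mu)$ is a fixed multiple of $\mathbf 1^\top\phi$. Differentiating $\phi=\mathrm{diag}(p)(\beta+W\phi)$ gives $\nabla_p(\mathbf 1^\top\phi)=D\odot\Delta$.

The bounds on $\mu$ imply $C_\infty\le4S/3$. The policy that always plays $0$ is absorbed after one step with probability at least $1/2$. Its discounted mass at the absorbing state is thus at least $1/4$, so $C_\infty\ge3S/16$. Hence $\eta_0=1/((16C_\infty-2)\sqrt S)\le S^{-3/2}$. ∎

**Proof of Lemma 4.** Let $\sigma$ be the sigmoid. By Lemma 3, an iteration has the form $x^+=x+h\,\sigma'(x)\odot D\odot\Delta$, with $h>0$ determined by $\|x^+-x\|_2=\sqrt2\eta$. Let this iteration last time $h$. Since $dy_s/dx_s=1/\sigma'(x_s)$ and $\log\sigma'$ is 1-Lipschitz, (1) follows. For (2), use that $\log\sigma$ is 1-Lipschitz, that $e^{\sqrt2\eta}\le2$, and that $1+|y_s|\le2(1+e^{|x_s|})$. ∎

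**Proof of Lemma 5.** The crossings are transversal and interior to their phases, so they persist for nearby data. Velocities are constant between crossings and phase boundaries. The kick only translates the end of phase 1 by $kd_1\mathbf v$. Hence the endpoint and the crossing times are affine in $(\xi+kd_1\mathbf v,d)$.

A displacement $(\mathsf y,\mathsf z)$ changes at the four crossings, in order, by
$$\mathsf z\gets\mathsf z+\mathsf y,\qquad\mathsf y\gets\mathsf y+0.7\,\mathsf z,\qquad\mathsf z\gets\mathsf z-\mathsf y/1.1,\qquad\mathsf y\gets\mathsf y-0.8\,\mathsf z.$$
The first crossing is delayed by $-\mathsf y$, and the third by $\mathsf y/1.1$. For $\mathbf v$ and $11\mathbf e$ we get
$$(-1,4)\to(-1,3)\to(1.1,3)\to(1.1,2)\to(-0.5,2),$$
$$(3,-1)\to(3,2)\to(4.4,2)\to(4.4,-2)\to(6,-2).$$
For $\mathbf v$, both delays equal $1$. ∎

**Lemma 6 (Perturbed cycle).** With data as in Lemma 5, suppose
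$$\dot Y=(1+wp')a_q+e_1,\qquad\dot Z=p\,a_q+b_q+e_2,$$
where $p,p'\in[0,1]$ satisfy, for some $\Lambda\ge3$,
$$|p-\mathbb 1\{Y>0\}|\le\frac4{1+\Lambda|Y|},\qquad|p'-\mathbb 1\{Z>0\}|\le\frac4{1+\Lambda|Z|}.$$
If $\zeta\ge\int(|e_1|+|e_2|)+(\log\Lambda)/\Lambda$ is small enough, then the solution stays within $O(\zeta)$ of the ideal solution with the same data.

*Proof.* Proceed by induction over the nine phases, assuming deviation $O(\zeta)$ at the start of a phase. Consider the times in the phase before the deviation reaches $1/8$.

A coordinate with no crossing in this phase has magnitude at least $1/2$ on the tabulated loop, and hence at least $1/4$ here. Its probability is then within $16/\Lambda=O(\zeta)$ of the ideal indicator. This is the only probability in the equation of the other coordinate, so that coordinate deviates by $O(\zeta)$.

If the other coordinate has a crossing, its ideal motion is linear with speed at least $1$. Its probability therefore differs from the ideal indicator by $O(\zeta+(\log\Lambda)/\Lambda)$ in $L^1$. So the first coordinate also deviates by $O(\zeta)$. In particular, the deviation never reaches $1/8$. ∎

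### B.2 The Construction

Set
$$\lambda:=n^{-6},\quad R:=n^{14}M^2,\quad\ell_1:=R^{n+1},\quad H:=\log\ell_1,\quad T_*:=12\ell_1.$$

**Clocks.** A *clock* $I=(I_1,\dots,I_9)$ is a tuple of linear combinations of the $\phi_s$. A *schedule of type* $(\ell,\varepsilon)$ is a finite family of nonoverlapping intervals in $[0,\infty)$, called *cycles*. Each cycle is divided into nine consecutive phases with lengths in $[(1-\varepsilon)\ell,(1+\varepsilon)\ell]$. Let $\bar I_q$ be the indicator of the union of the $q$-th phases.

The clock *follows* the schedule on $[0,T]$ *with error* $E$ if $\sum_q|I_q-\bar I_q|$ has integral at most $E$ over every subinterval of $[0,T]$ that contains no complete cycle.

**Stages.** A *stage* has an input clock $I$, a width $m$, a gain $g$ and a time unit $\ell$. It consists of oscillators $i=0,\dots,9m$, with nodes $s_i,s_i'$. Put $\nu:=1/(2nm)$, and let $(a^i_q,b^i_q)$ be the tabulated coefficients with a kick of size $i\nu$. Define
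$$\Delta_{s_i}=\frac1{\ell_1}+g\sum_qa_q^iI_q,\qquad\Delta_{s'_i}=\frac1{\ell_1}+w\phi_{s_i}+wg\sum_qb_q^iI_q.$$
The stage has $m$ output clocks,
$$I^j_q:=(\phi_{s_{9j+q-1}}-\phi_{s_{9j+q}})/g,\qquad0\le j<m.$$
The position of oscillator $i$ is $\xi_i=(Y_i,Z_i):=\big(y_{s_i}/(g\ell),\ y_{s_i'}/(wg\ell)\big)$.

**The circuit.** There are three kinds of nodes.

- There are $40nM$ isolated *slow* nodes, with $\Delta=1$ and $y(0)=-20\ell_1$.
- There are ten *sources* $0,\dots,9$, with $\Delta=1$ and $y_i(0)=-(i+1)\ell_1$. The input clock of level $1$ is $I_q=\phi_{q-1}-\phi_q$.
- Level $k=1,\dots,n$ feeds its input to a *wide* stage with width $M$, gain $g_k:=\lambda^{2k-1}M^{-k}$ and unit $\ell_k:=\ell_1(n^2M)^{1-k}$. Each of its $M$ outputs feeds a separate *narrow* stage with width $1$, gain $\lambda g_k$ and unit $\ell_k/(nM)$. The sum of the narrow outputs is the input of level $k+1$.

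The narrow stages shield the closely spaced crossings of a wide stage from feedback by later levels.

There are $S=78nM+2n+11$ states. A wide node reads at most $10M$ nodes outside its stage, with weights $O(\lambda/M)$. A narrow node reads ten, with weights $O(\lambda)$. A source or narrow node is read by $O(M)$ wide nodes, and a wide node is read by at most $40$ narrow nodes. So all absolute row and column sums are at most $w+O(\lambda)\le1/5$.

No node reads $s_i'$, so $D_{s_i'}=1$. Every stage satisfies
$$nR\le g\ell\le\lambda\ell_1,\qquad\text{and hence}\qquad H/(g\ell)\le\lambda/M.\tag{5}$$

**Initial conditions.** Give every oscillator of every stage a parameter $\omega_i\in[-1,1]$. Within a stage, set
$$\xi_0(0)=\mathbf o+\omega_0\mathbf e/n,\qquad\xi_i(0)=\xi_0(0)+i\nu\mathbf v+\omega_i\mathbf e/(n^5m)\quad(i\ge1).$$
Define the *residuals*
$$u_0:=n\,U(\xi_0-\mathbf o),\qquad u_i:=n^5m\,U(\xi_i-\xi_0)\quad(i\ge1),$$
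so that $u_i(0)=\omega_i$. A time is *unsafe* if some stage has both $Y_0\le-16$ and $\max_i|u_i|\ge4$. Otherwise it is *safe*.

The gradient never vanishes, since the sources have $\Delta=1$. The duration of an iteration is continuous in the iterate and bounded below. Therefore $y(\tau)$ is defined for all $\tau\ge0$ and is jointly continuous in $(\tau,\omega)$.

### B.3 Error Propagation

**Lemma 7 (One stage).** Let $T\le T_*$ and $\eta\le\lambda/M$, and suppose all times in $[0,T)$ are safe. Suppose a stage satisfies:

- **(H1)** Its input follows on $[0,T]$ a schedule of type $(\ell,\varepsilon)$, where $\varepsilon\le3n^{-2}$, with error at most $H/g$.
- **(H2)** For each $i$ and each input cycle $\mathcal C$, $\int_{\mathcal C\cap[0,T]}|D_{s_i}-1-wp_{s_i'}|=O(\lambda\ell/m)$.

Discard the cycles that begin at or after $T$. Let the *rest period* $\mathcal R_j\subseteq[0,T]$ run from the start of phase 9 of cycle $j$ to the end of phase 1 of cycle $j+1$. It begins at $0$ if $j=0$, and ends at $T$ if there is no next cycle. Then the following hold.

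- **(i)** Each output follows on $[0,T]$ a schedule of type $(\ell/(nm),\varepsilon+n^{-3})$ with error $O(H/g)$. This schedule consists of two cycles inside each input cycle. Cycles of different outputs do not overlap.
- **(ii)** At times in $[0,T]$ outside the input cycles, all nodes of the stage have $p=O(1/(g\ell))$. Each input cycle starts with $Y_0<-19$. If it lies in $[0,T]$, then $Y_0$ rises above $7$ and returns below $-19$ during it.
- **(iii)** Every time in $[0,T]$ with $Y_0\le-16$ lies in a rest period. If $\tau\in\mathcal R_j$ and $\tau'\in\mathcal R_{j+k}$ with $k\in\{0,1\}$, then $|u_i(\tau')-2^ku_i(\tau)|\le1/4$.

*Proof.* Measure time in units of $\ell$. Put $\zeta:=\lambda/m$ and $\bar a^i:=\sum_qa^i_q\bar I_q$. If $T$ falls inside a cycle, continue the oscillators to the end of that cycle by (3). This continuation serves only to define the output schedules.

*Perturbations.* A gap between cycles contains no complete cycle, and neither does half of a cycle. By (H1) and $T_*/\ell_1=12$, over the part of any cycle or gap before $T$,
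$$\int|\Delta_{s_i}/g-\bar a^i|=O(H/(g\ell)).\tag{6}$$
The same estimate holds for the terms with $b^i_q$. By (1), (2), (5) and (H2), each cycle satisfies the hypotheses of Lemma 6 on the perturbation, with $\Lambda=wg\ell$ and size $O(\zeta)$. In each gap, $\xi_i$ moves by $O(\zeta)$. The kicks and the errors in phase lengths are $O(1/n)$.

*Induction over cycles.* Let $d_1^j$ be the length of phase 1 of cycle $j$. Put $\psi_1:=1$ and $\psi_{j+1}:=(\psi_j+d_1^j)/2$, so that $|\psi_j-1|\le\varepsilon$. We claim that at the start of cycle $j$ all $|u_i|<4$, and
$$\xi_0=\mathbf o+O(1/n),\qquad\xi_i-\xi_0=i\nu\psi_j\mathbf v+O(n^{-5}/m).\tag{7}$$

Suppose this holds for all earlier cycles, so that Lemmas 5 and 6 apply to them. Decompose vectors in the basis $(\mathbf e,\mathbf v)$. Over one cycle and the following gap:

- the $\mathbf v$-component of $\xi_0-\mathbf o$ is halved, up to $O(\varepsilon+\zeta)$;
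- the $\mathbf v$-component of $\xi_i-\xi_0-i\nu\psi_j\mathbf v$ is halved, up to $O(\zeta)$, because $\Gamma(d-\mathbf 1)$ is common to all oscillators;
- $u_0$ is doubled up to $O(n(\varepsilon+\zeta))=O(1/n)$, and every other $u_i$ is doubled up to $O(n^5m\zeta)=O(1/n)$.

The two $\mathbf v$-components vanish at time $0$, so they remain $O(\varepsilon+\zeta)$ and $O(\zeta)$. At the start of cycle $j$, the residuals have magnitude at most $9$. This gives (7), with constants independent of $j$. In particular $Y_0<-19$, so safety gives $|u_i|<4$ and completes the induction.

*Parts (ii) and (iii).* Each oscillator stays within $O(1/n)$ of the tabulated loop during cycles, and within $O(1/n)$ of $\mathbf o$ in gaps. With (2), this proves (ii) and shows that $Y_0>-13$ outside the rest periods. In a rest period, the ideal velocity is a multiple of $\mathbf v$, which $U$ annihilates. So each residual varies there by only $O(1/n)$. Together with the doubling above, this proves (iii).

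*Part (i).* In cycle $j$, choose zeros $t_i^\uparrow$ and $t_i^\downarrow$ of $Y_i$ in phases 3 and 6. They lie within $O(\zeta)$ of the ideal crossing times. By Lemma 5 and (7), for either arrow,
$$t_i-t_{i-1}=\nu(\psi_j+d_1^j)+O(n^{-5}/m).$$
This equals $1/(nm)$ up to relative error $\varepsilon+O(n^{-4})\le\varepsilon+n^{-3}$. Take the intervals $[t_{i-1},t_i]$, in groups of nine, as the phases of the output cycles.

Let $\hat p_i$ be the indicator of the union of the intervals $[t_i^\uparrow,t_i^\downarrow]$. The functions $\bar a^i$ coincide outside phase 1. They equal $1$ in phase 3 and $-1$ in phase 6. Hence, almost everywhere, $\bar a^{i-1}\hat p_{i-1}-\bar a^i\hat p_i$ is the indicator of the corresponding output phases.

It remains to compare $\phi_{s_i}/g$ with $\bar a^i\hat p_i$. In phase 3, integrating (1) from $t_i^\uparrow$ and using (6) gives
$$\operatorname{sign}(t-t_i^\uparrow)\,Y_i(t)\ge\tfrac23|t-t_i^\uparrow|-O(H/(g\ell)).$$
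Phase 6 is the same with the opposite sign. In the other phases, $|Y_i|\ge1/4$, with the sign indicated by $\hat p_i$. By (2) and $\log(g\ell)\le H$, we get $\int|p_{s_i}-\hat p_i|=O(H/(g\ell))$ over each cycle.

With (6), the function $|\phi_{s_i}/g-\bar a^i\hat p_i|$ therefore has integral $O(H/(g\ell))$ over each cycle or gap. An interval that contains no complete cycle of an output contains no complete input cycle. It thus meets $O(1)$ input cycles and gaps. Returning to the original time unit gives error $O(H/g)$. ∎

**Lemma 8 (All stages).** If $T\le T_*$, $\eta\le\lambda/M$, and all times in $[0,T)$ are safe, then every stage satisfies (H1) and (H2).

*Proof.* The sources have $\dot y_i=1+O(\lambda)$, so source $i$ crosses zero at time $(i+1)\ell_1(1+O(\lambda))$. By (2), their clock follows a one-cycle schedule of type $(\ell_1,n^{-3})$ with error $O(H)\le H/g_1$.

Suppose the wide stage of level $k$ satisfies (H1) with $\varepsilon=(2k-1)n^{-3}$. The narrow stages always satisfy (H2), because their integrand is $O(\lambda)$ pointwise.

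For $T'\le T$, let $\Phi(T')$ be the largest integral of $p_s$ over a subinterval of $[0,T']$ of length at most $10\ell_k$, maximized over the narrow nodes $s$ of level $k$. This function is continuous, and $\Phi(0)=0$.

Assume $\Phi(T')\le\ell_k/M$. For a wide node,
$$D_{s_i}-1-wp_{s'_i}=\sum_{s\text{ narrow}}W_{s,s_i}\,p_sD_s.$$
The sum has at most $40$ nonzero terms, each $O(\lambda p_s)$. So the wide stage satisfies (H2) up to time $T'$. Lemma 7(i) then gives (H1) for the narrow stages up to $T'$, since $O(H/g_k)\le H/(\lambda g_k)$.

An interval of length $10\ell_k$ meets at most three input cycles of the wide stage. It therefore meets at most six input cycles of any one narrow stage, each of length at most $10\ell_k/(nM)$. By Lemma 7(ii) and (5),
$$\Phi(T')\le60\ell_k/(nM)+O(\ell_k/(nR))\le\ell_k/(2M).$$
By continuity, $\Phi(T)\le\ell_k/M$. So all stages of level $k$ satisfy (H1) and (H2) up to time $T$.

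The narrow output cycles do not overlap. Their union is a schedule of type $(\ell_{k+1},(2k+1)n^{-3})$. The summed clock follows it with error
$$M\cdot O(H/(\lambda g_k))=O(\lambda H/g_{k+1})\le H/g_{k+1}.$$
Since $(2n+1)n^{-3}\le3n^{-2}$, the induction covers all levels. ∎

### B.4 Choosing the Initialization

We use the Poincaré–Miranda theorem (Miranda, 1940). It states that a continuous map $f:[-1,1]^N\to\mathbb R^N$ has a zero if, for every $i$, $f_i\ge0$ on $\{\omega_i=1\}$ and $f_i\le0$ on $\{\omega_i=-1\}$.

**Lemma 9 (Safe trajectory).** For each $\eta\le\lambda/M$, some $\omega$ makes all times in $[0,T_*]$ safe.

*Proof.* Let $i$ range over the oscillators of all stages, and let $\Omega$ be the parameter cube. Let $O_i^\pm$ be the set of $\omega$ for which some $\tau\le T_*$ satisfies three conditions:

- all times in $[0,\tau]$ are safe;
- the stage of $i$ has $Y_0(\tau)<-16$;
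- $\pm u_i(\tau)>1$.

The unsafe configurations form a closed set and the trajectory is continuous in $(\tau,\omega)$. Hence $O_i^\pm$ is open in $\Omega$.

Consider a safe initial segment of a trajectory. By Lemmas 8 and 7(iii), if $\pm u_i\ge1$ at some time in a rest period, then $\pm u_i\ge3/4$ at all later times in rest periods. Therefore $O_i^+\cap O_i^-=\emptyset$. For the same reason, the face $\{\omega_i=\pm1\}$ does not meet $O_i^\mp$.

Apply the Poincaré–Miranda theorem to
$$f_i(\omega):=\operatorname{dist}(\omega,\Omega\setminus O_i^+)-\operatorname{dist}(\omega,\Omega\setminus O_i^-).$$
At most one of the two distances is positive. So a zero $\omega$ of $f$ lies in none of the sets $O_i^\pm$.

Suppose this $\omega$ has a first unsafe time $T\le T_*$, caused by oscillator $i$. By Lemmas 8 and 7(iii), $T$ lies in a rest period $\mathcal R_j$ of its stage.

If $j=0$, then $|u_i(T)|\le|\omega_i|+1/4<4$. If $j\ge1$, let $\tau<T$ be the start of cycle $j$. Then $\tau\in\mathcal R_{j-1}$ and $Y_0(\tau)<-16$. Since $\omega\notin O_i^\pm$, we have $|u_i(\tau)|\le1$, and so $|u_i(T)|\le9/4<4$. Both cases contradict the choice of $T$. ∎

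### B.5 Proof of Theorem 2

Take $\omega$ from Lemma 9.

**Part (b).** Apply Lemmas 7 and 8 with $T=T_*$. The source cycle ends before $T_*$, and every other cycle lies inside it. Each level multiplies the number of cycles by $4M$. So the narrow stages of level $n$ have $(4M)^n/2$ nonoverlapping input cycles in total.

By Lemma 7(ii) and (5), in each of these cycles some coordinate of $x$ goes from below $-2$ to above $2$ and back. The path of $x$ up to time $T_*$ thus has length at least $4(4M)^n$. An iteration has length $\sqrt2\eta$, so every iterate with $t\le(4M)^n/\eta$ is reached by time $T_*$.

Until then, the slow nodes have $y\le-20\ell_1+\frac43T_*<0$. Each has value at most $1/2$ and optimal value $1$. Therefore
$$\delta_t\ge40nM\cdot\frac3{4S}\cdot\frac12\ge\frac16.$$

**Part (a).** We must bound the probabilities over the entire infinite run. Let $\Delta^*$ be the action gaps at $p=\mathbf 1$. They equal $1$ at the sources and slow nodes.

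At $p=\mathbf 1$ the source clock vanishes. So on the remaining nodes, $\Delta^*=\mathbf 1/\ell_1+W'\Delta^*$, where $W'$ is the corresponding submatrix of $W$. These gaps lie in $[3/(4\ell_1),5/(4\ell_1)]$. All gaps are positive, so action $1$ is uniquely optimal at every node. The policy at the absorbing state never changes, and we initialize it uniformly.

With $F$ as in the proof of Lemma 3, the identity
$$\Delta-\Delta^*=W\big(p\odot(\Delta-\Delta^*)-(\mathbf 1-p)\odot\Delta^*\big)$$
gives $|\Delta-\Delta^*|\le F\big((\mathbf 1-p)\odot\Delta^*\big)$. Let $\mathcal E(\tau):=\max_s\int_0^\tau(1-p_s)\Delta_s^*$. All nodes start with $y_s\ge-20\ell_1$, and the row sums of $F$ are at most $1/4$. So (1) gives, for $\tau'\le\tau$,
$$y_s(\tau')\ge\tfrac23\Delta_s^*\tau'-20\ell_1-\tfrac13\mathcal E(\tau).\tag{8}$$

Bound $1-p_s$ by $1$ until the right side of (8) becomes positive, and by (2) afterward. Integrating gives
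$$\mathcal E(\tau)\le\tfrac32\Big(20\ell_1+\tfrac13\mathcal E(\tau)+4\log(1+\tau)\Big).$$
Hence $\mathcal E(\tau)\le60\ell_1+12\log(1+\tau)$. Substituting into (8), for all $\tau\ge0$,
$$y_s(\tau)\ge\frac{\tau}{2\ell_1}-40\ell_1-4\log(1+\tau)\ge-40\ell_1-4\log(8\ell_1).$$

At an iterate with $y_s\le0$, we have $(1+|y_s|)/2\le1/p_s\le2+|y_s|$. The last display therefore gives $1/c\le41\ell_1$. The initial policy at a slow node gives $1/c\ge10\ell_1$. Since $\ell_1=(n^{14}M^2)^{n+1}$, this proves (a). ∎
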